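# How Many Labels Does a Graph Transformer Need? An Optimal Bound for Learning the Core Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) analyzed a one-layer Graph Transformer on graphs where all but an $\epsilon_0$ fraction of the labels follow a majority vote in an unknown core neighborhood. To reach test hinge loss $2\epsilon_0+\epsilon$, their theorem requires a pre-trained model, large core neighborhoods, and a number of labels quadratic in the neighborhood size. We prove that the same architecture reaches the same loss from
$$O\big(\gamma^{-2}+(\epsilon_0+\epsilon)\,\epsilon^{-2}\log Z\big)$$
random labels, where $Z$ is the range of the positional encoding and $\gamma$ measures the share of discriminative nodes. The bound is independent of the graph size, the degrees, the number of patterns and the margin of the vote. It needs no pre-training and covers sparse graphs. For constant $\gamma$, the regime of Li et al., a matching lower bound holds for every learner. Training is by stagewise stochastic gradient descent (SGD) with a randomly perturbed positional encoding, and uses polynomial width and time. We also show that one-pass training on uniform node samples of constant size cannot attain this guarantee.

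## 1 Introduction

A Graph Transformer (GT) treats nodes as tokens and sees the graph through a positional encoding (PE), such as a trainable bias for each shortest-path distance (Ying et al., 2021). In semi-supervised node classification, features and edges are plentiful and labels are scarce.

The closest earlier result on the number of labels is Theorem 4.4 of Li et al. (2024). For a graph with $N$ nodes whose core neighborhoods have at most $\delta_{z_m}$ nodes, it requires at least
$$\Omega\big(\max\{\delta_{z_m}^2,\ \epsilon^{-2}\}\log N\big) \tag{1}$$
labels. It also assumes that every core neighborhood has at least $N/\mathrm{poly}(Z)$ nodes. For fixed $Z$ and large $N$, (1) then exceeds the number of nodes. Two questions arise:

- *Can a gradient-trained GT find the core neighborhood from a number of labels that does not grow with the graph?*
- *What is the smallest number of labels that any method needs?*

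We answer both. Our **technical contributions** are as follows.

**First, we determine the label complexity.** For a constant share of discriminative nodes, it is $\Theta((\epsilon_0+\epsilon)\epsilon^{-2}\log Z)$, and a GT trained by stagewise SGD attains it. This removes $\delta_{z_m}^2$ and $\log N$ from (1). It also improves $\epsilon^{-2}$ to $\epsilon^{-1}$ when $\epsilon_0=O(\epsilon)$.

**Second, we show that narrow votes cost no extra labels.** From $O(\gamma^{-2})$ labels, self-attention learns to discard irrelevant patterns. A randomly initialized perceptron then learns to decide every vote, including those won by a single node.

**Third, we show that a perturbed PE ranks distances by their risk.** No gap between the average winning margins of different distances is needed.

## 2 Related Works

**Generalization of GTs.** The model and the target loss come from Li et al. (2024), who build on the Vision Transformer analysis of Li et al. (2023). Luo et al. (2024) carry that guarantee over to hierarchical distances. We know of no earlier improvement of (1), and of no lower bound for this problem. Wang et al. (2024) and Zhang et al. (2026) prove that attention learns relevant positions in regression problems. The former also randomize the PE during training.

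**Node-level generalization of graph neural networks.** Tang and Liu (2023) bound the transductive generalization gap of SGD. Chen et al. (2026) prove an oracle inequality for least squares that grows with the receptive field and leaves the optimization error as a separate term. Keriven and Viegas (2026) study inductive learning on latent-position graphs. These works do not address whether training finds an unknown core distance.

**Techniques we borrow.** Feature learning by a single large gradient step appears in Ba et al. (2022) and Damian et al. (2022). Combining linearization with an online regret bound follows Cao and Gu (2019) and Ji and Telgarsky (2020). Our third stage is a form of mixup (Zhang et al., 2018), whose optimal classifier was studied by Chidambaram et al. (2022). The link between smoothed gradients and differences of function values underlies Flaxman et al. (2005) and Berthet et al. (2020). Noisy logits are used by Jang et al. (2017) and, in GTs, by Wu et al. (2022). Our label lower bound embeds the classical hypercube construction (Devroye and Lugosi, 1995) in a graph.

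## 3 Problem Formulation and Learning Algorithm

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $N$ nodes, features $x_n$ and labels $y_n\in\{\pm1\}$. Let $z(s,n)\in\{0,\dots,Z\}$ be the shortest-path distance truncated at $Z$, and let $\mathcal N_z^n=\{s:z(s,n)=z\}$. The network is that of Li et al.:
$$F(x_n)=a^\top\mathrm{Relu}\Big(W_O\sum_{s\in\mathcal T^n}W_Vx_s\,\mathrm{softmax}_n\big(x_s^\top W_K^\top W_Qx_n+b_{z(s,n)}\big)\Big). \tag{2}$$
It has $m$ hidden neurons, and the softmax is over the aggregation set $\mathcal T^n$. We index $b$ from $0$ to $Z$, so each distance below $Z$ has its own entry. With $\ell(t)=\max\{0,1-t\}$ and $\mathcal T^n=\mathcal V$, the test loss of the parameters $\psi$ is
$$f(\psi)=\frac1N\sum_{n\in\mathcal V}\ell\big(y_nF(x_n)\big).$$

We use the transductive protocol. The graph, features and labels are fixed, so they may have been generated with any dependence between nodes. The labeled sample $\mathcal L$ consists of independent uniform draws from $\mathcal V$. We split it into halves $\mathcal L_1$ and $\mathcal L_2$.

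Each feature equals one of $M$ linearly independent patterns $\mu_1,\dots,\mu_M$, and $\mathcal D_j\neq\emptyset$ is the set of nodes with pattern $\mu_j$. Define
$$\mathcal Z=\{z<Z:\mathcal N_z^n\ne\emptyset\text{ for all }n\},\qquad \delta=\max_{n,\ z\in\mathcal Z}|\mathcal N_z^n|,\qquad \hat c_j=\frac1{|\mathcal L_1|}\sum_{n\in\mathcal L_1}y_n\mathbf 1[n\in\mathcal D_j].$$

**Training algorithm.** We first whiten the features so that $\mu_j=e_j\in\mathbb R^M$. This linear map uses no labels and can be absorbed into $W_V,W_K,W_Q$ afterwards. The hyperparameters are set through an integer $P$:
$$m\ge P^{80},\quad T=P^{12},\quad H=\log(2mNP^{33}),\quad R=mPZ^2H,\quad B=\lceil m^2R^2P^8Z\rceil,$$
$$\mathcal R=\{k/k':1\le k'\le k\le\delta,\ \ k,k'\in\mathbb N\}\cup\{P^{13}\}.$$

An *example* is a triple $(n,\mathcal S,\omega)$. Its loss is $\ell(y_nF(x_n))$, computed with $\mathcal T^n=\mathcal S$ and with $b+\omega$ in place of $b$. Unspecified entries of $\omega$ are zero. Gradients are averaged over the batch and use $\mathrm{Relu}'(0)=\ell'(1)=0$.

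> **Algorithm 1 (stagewise SGD with perturbed PE).**
>
> **Initialization.** Draw the $a_i$ uniformly from $\{\pm m^{-1/2}\}$ and the entries of $W_O$ from $\mathcal N(0,\xi^2)$, with $\xi=m^{-1/4}$. Set $W_V=I$, $W_Q=q\mathbf 1^\top$ for a unit vector $q$, $W_K=0$ and $b=0$.
>
> **Stage 1.** Take one step of size $1$ on $W_O$, with batch $\mathcal L_1$ and $\mathcal S=\{n\}$.
>
> **Stage 2.** Take one step of size $124R\log P/\|\hat c\|_\infty^2$ on $W_K$, with $B$ independent examples. In each, $n$ is uniform in $\mathcal L_1$, $\mathcal S=\{n,s\}$ for a node $s$ of a uniformly random pattern, and $\omega_0$ is uniform on $[-R,R]$.
>
> **Stage 3.** Take $T$ steps of size $P^{-4}$ on $W_O$, each with one independent example. Here $n$ is uniform in $\mathcal L_1$, and $\mathcal S$ consists of $n$ and one node of every other pattern. Set $\omega_0=\chi\log r$, where $r$ is uniform in $\mathcal R$, and $\chi$ is $1$ with probability $3/4$ and $-1$ otherwise. Keep the average of the $T$ iterates at which gradients were taken.
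>
> **Stage 4.** Take one step of size $PR^2$ on $b$, with $B$ independent examples. In each, $n$ is uniform in $\mathcal L_2$, $\mathcal S=\mathcal V$, and the $\omega_z$, $z\in\mathcal Z$, are independent and uniform on $[R,2R]$.
>
> **Output** the network with PE $b+\omega$, for one fresh draw of $\omega$ as in Stage 4.

The algorithm is told neither the core distance nor which patterns are discriminative.

## 4 Theoretical Results

### 4.1 Theoretical Insights

**(P1) Labels are needed for only two choices.** These are the pair of discriminative patterns and the core distance. The neighborhood size affects only the computation.

**(P2) Self-attention makes the vote one-dimensional.** Once the other patterns are suppressed, the perceptron only has to learn a threshold on a segment. In Stage 3, the optimal threshold is a tied vote, and small estimation errors do not move it.

**(P3) A perturbed PE compares whole neighborhoods.** Averaging a derivative over a long interval gives the difference between the losses at its ends. At each end, attention rests on a single distance.

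### 4.2 Data Model Assumptions

The winning margin of node $n$ at distance $z$ is
$$\Delta_n(z)=y_n\big(|\mathcal D_1\cap\mathcal N_z^n|-|\mathcal D_2\cap\mathcal N_z^n|\big).$$

**Assumption 4.1 (Core vote).** For some $z_m\in\mathcal Z\setminus\{0\}$, at least $(1-\epsilon_0)N$ nodes satisfy $\Delta_n(z_m)>0$.

This weakens Assumption 4.2 of Li et al. The distance $z_m$ need not maximize the average winning margin, and core neighborhoods need only be nonempty.

**Assumption 4.2 (Discriminative patterns).** Let $c_j=\frac1N\sum_{n\in\mathcal D_j}y_n$. For some $\gamma\in(0,1]$,
$$\|c-\gamma(e_1-e_2)\|_\infty\le\gamma/100 .$$

This quantifies the description in Li et al. There, $\mu_1$ and $\mu_2$ each have frequency $\gamma_d/2=\Theta(1)$ and correspond to the labels $+1$ and $-1$, while the other patterns are irrelevant to the class. That description gives $\gamma=\gamma_d/2$. Linear independence of the patterns follows from their initialization assumption when its error $\sigma=O(1/M)$ is below $M^{-1/2}$.

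### 4.3 Main Theoretical Results

**Theorem 4.3 (Generalization guarantee).** There are absolute constants $C_0,C$ with the following property. Let $\epsilon,\beta\in(0,1/2)$, let Assumptions 4.1 and 4.2 hold, and let $P\ge C_0\delta M/(\gamma\epsilon\beta)$. If
$$|\mathcal L|\ \ge\ C\left(\frac{\log(1/\beta)}{\gamma^2}+\frac{\epsilon_0+\epsilon}{\epsilon^2}\log\frac Z\beta\right), \tag{3}$$
then with probability at least $1-\beta$, the output of Algorithm 1 satisfies
$$f(\psi)\le2\epsilon_0+\epsilon .$$

**Theorem 4.4 (Matching lower bound).** Let $Z\ge3$, $\epsilon_0\in(0,1/4]$ and $\epsilon\in(0,1/32]$. Consider any learner that sees the graph, all features and
$$|\mathcal L|\le\frac{(\epsilon_0+\epsilon)\lfloor\log_2(Z-1)\rfloor}{300\,\epsilon^2}$$
labels, and outputs a real score for each node. There is an instance satisfying Assumptions 4.1 and 4.2, with $M=3$ and $\gamma\ge1/8$, on which its test hinge loss exceeds $2\epsilon_0+\epsilon$ with probability at least $1/8$.

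**Remark 1 (Optimality).** For $\gamma=\Theta(1)$ and success probability $0.99$, as in Li et al., the two bounds agree up to a constant factor, simultaneously in $\epsilon_0$, $\epsilon$ and $Z$.

**Remark 2 (Changes to the training procedure).** Li et al. update all layers except $a$ together, use uniform node samples, and state width $\Omega(M^2\log N)$. We train one block at a time, keep $W_V$ and $W_Q$ fixed, choose other aggregation sets and perturb the PE. Our width and iteration count are polynomial in $\delta M/(\gamma\epsilon\beta)$, with large exponents that we have not optimized. The next result shows that their procedure cannot be kept unchanged.

**Proposition 4.5 (Small uniform samples fail).** Let $k\ge32$ and $Z\ge3$, and let $N$ be a multiple of $22k+4$. There is a graph on $N$ nodes with two balanced labelings such that:

1. Both labelings satisfy Assumptions 4.1 and 4.2 with $\epsilon_0=0$ and $\gamma>1/4$. In both, $z_m$ is the unique maximizer of the average winning margin over $\{1,\dots,Z-1\}$, and core neighborhoods have between $k$ and $7k$ nodes.
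2. Train (2) by any gradient method, from an initialization common to both labelings, on at most $N$ examples. Let their centers be drawn uniformly, with or without replacement. Let each use a fresh uniformly random aggregation set of a prescribed size at most $k/32$. Then for one of the labelings, $f(\psi)\ge0.45$ with probability at least $1/4$.

Take $Z=N\gg k^2\log N$ and label every node. These instances then meet the label and core-size requirements of Theorem 4.4 of Li et al., whose algorithm uses at most $|\mathcal L|=N$ examples. That theorem therefore cannot hold as stated if its $\Omega(1)$ aggregation size is an absolute constant.

### 4.4 What Does Self-Attention Contribute?

In the next three lemmas, the assumptions of Theorem 4.3 hold, and we condition on a sample $\mathcal L_1$ with
$$\|\hat c-\gamma(e_1-e_2)\|_\infty\le\gamma/50. \tag{4}$$
Their conclusions hold together with probability $1-O(1/P)$. Throughout, $O(\cdot)$ hides absolute constants that do not depend on $C_0$.

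All nodes share the query $q$, so a node of pattern $j$ has the attention score $A_j=q^\top W_Ke_j$.

**Lemma 4.6 (Sparse attention).** After Stage 2,
$$\min\{A_1,A_2\}-A_j\ge28\log P\ \ (j\ge3),\qquad |A_1-A_2|\le3\log P,\qquad \max_{j,l}|A_j-A_l|\le32\log P .$$

The scores $A_1$ and $A_2$ need not be equal, so attention alone would bias the vote. Stage 3 corrects this bias. For $z\in\mathcal Z$, let $\ell_{n,z}$ be the loss of node $n$ after Stage 3 when $\mathcal T^n=\mathcal N_z^n$.

**Lemma 4.7 (The vote is learned at every node).** For all $n\in\mathcal V$ and $z\in\mathcal Z$,
$$\ell_{n,z}\le2\cdot\mathbf 1[\Delta_n(z)\le0]+2/P .$$

### 4.5 How Does the Positional Encoding Choose a Distance?

Let $f_z$ and $\hat f_z$ be the averages of $\ell_{n,z}$ over $\mathcal V$ and over $\mathcal L_2$. Let $K=|\mathcal Z|$. Since $0,z_m\in\mathcal Z$, we have $K\ge2$.

**Lemma 4.8 (The PE ranks distances by risk).** After Stage 4, for every $z\in\mathcal Z$,
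$$\frac{b_z}{PR}=-\frac K{K-1}\Big(\hat f_z-\frac1K\sum_{z'\in\mathcal Z}\hat f_{z'}\Big)+O(1/P). \tag{5}$$
Moreover, some $\hat z\in\mathcal Z$ satisfies
$$\hat f_{\hat z}\le\min_{z\in\mathcal Z}\hat f_z+O(1/P)\qquad\text{and}\qquad f(\psi)\le f_{\hat z}+1/P .$$

Li et al. order the entries of $b$ by average winning margin. Two distances can have almost the same average margin and very different risks, as in the proof of Proposition 4.5. Equation (5) distinguishes such distances.

### 4.6 Proof Sketch

Stage 1 makes the output on pattern $j$ close to $\hat c_j/2$. In Stage 2, integrating over $\omega_0$ shows that patterns $j$ and $l$ contribute in proportion to $(\hat c_j+\hat c_l)(\hat c_j-\hat c_l)$. So $A_j$ is nearly an affine function of $\hat c_j^2$.

Stage 3 presents every vote ratio that a neighborhood can produce. Each ratio other than a tie occurs with both labels, and the majority label is more frequent. The hinge loss is therefore minimized at exactly $\pm1$, and a regret bound gives accuracy at each ratio.

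Stage 4 then selects among at most $Z$ bounded loss functions, which costs the second term of (3).

## 5 Conclusion, Limitation, and Future Work

When a constant share of the nodes is discriminative, a one-layer GT can learn the core-neighborhood model by gradient steps from the optimal number of labels. This holds on sparse and dense graphs, however narrow the votes. The result relies on stagewise training, a wide perceptron, exact feature patterns and a uniformly drawn labeled sample. We do not claim that the term $\gamma^{-2}$ is optimal as $\gamma\to0$. It remains open whether simultaneous training of all layers, with large aggregation sets and logarithmic width, attains (3).

# Appendix

Section A sets up notation and tools. Section B proves the results of Section 4.3. Section C proves Lemmas 4.6–4.8, and Section D gives extensions.

## A Preliminaries

We take $C_0$ large. Then $P$ is large and is at least $C_0$ times each of $M$, $\delta/\gamma$, $1/\epsilon$ and $1/\beta$.

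The attention output $h$ lies in the probability simplex $\Sigma\subset\mathbb R^M$, and $h_j$ is the total attention on pattern $j$. Let $w_i$ be the initial rows of $W_O$. Let $U$, with rows $u_i$, be the displacement of $W_O$ from its initialization. Then $F=g_U(h)$, where $g_U$ and its linearization $\bar g_U$ are
$$g_U(h)=\sum_ia_i\,\mathrm{Relu}\langle w_i+u_i,h\rangle,\qquad \bar g_U(h)=\sum_ia_i\mathbf 1[\langle w_i,h\rangle>0]\,\langle u_i,h\rangle .$$

Call $U$ *admissible* if $\|u_i\|_2\le2P^8/\sqrt m$ for all $i$. Every row of a gradient in $W_O$ has norm at most $m^{-1/2}$, and the step sizes on $W_O$ sum to $1+P^8$. So all iterates and their average are admissible.

We use three standard facts.

- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). For independent uniform signs $\varsigma_i$ and a bounded set of vectors $t$,
$$\mathbb E\sup_t\Big|\sum_i\varsigma_i\mathrm{Relu}(t_i)\Big|\le2\,\mathbb E\sup_t\Big|\sum_i\varsigma_it_i\Big|.$$
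- **VC bound** (Vershynin, 2018, Theorem 8.3.23). Over a class of VC dimension $v\ge1$, the expected largest gap between a probability and its frequency in $m$ independent samples is $O(\sqrt{v/m})$.
- **Bernstein and Chernoff bounds.** If $\bar X$ averages $L$ i.i.d. variables in $[0,3]$ with mean $\mu$, then
$$\Pr(\bar X\ge\mu+t)\le e^{-Lt^2/(6\mu+2t)},\qquad\Pr(\bar X\le\mu-t)\le e^{-Lt^2/(6\mu)}. \tag{6}$$

**Lemma A.1 (Initialization).** With probability $1-O(1/P)$:

(a) $|g_0(h)|\le P^{-4}$ for all $h\in\Sigma$.

(b) $\|w_i\|_\infty\le1$ for all $i$.

(c) For every intersection $E$ of two open or closed halfspaces, the fraction of the $w_i$ in $E$ is within $P^{-20}$ of $\Pr(w_1\in E)$.

*Proof.* By contraction,
$$\mathbb E\sup_\Sigma|g_0|\le2\,\mathbb E\Big\|\sum_ia_iw_i\Big\|_\infty\le2\xi\sqrt M\le2P^{-19}.$$
The class in (c) has VC dimension $O(M)$, so its expected largest gap is $O(P^{-39})$. Markov's inequality gives (a) and (c). Statement (b) fails with probability at most $2mMe^{-\sqrt m/2}$. ∎

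The analysis of Algorithm 1 takes place on this event.

**Lemma A.2 (Linearization).** Let $U,U'$ be admissible, let $h\in\Sigma$, and let $h'$ lie on the segment $[e_1,e_2]$. Then
$$g_U(h)+\langle\nabla_Ug_U(h),U'-U\rangle=\bar g_{U'}(h)+O(P^{-4}), \tag{7}$$
$$\bar g_U(h)=\bar g_U(h')+O\big(P^8\|h-h'\|_1+P^{-4}\big). \tag{8}$$
In particular, $g_U(h)=\bar g_U(h)+O(P^{-4})$. Also, $|g_U|\le m$ on $\Sigma$, and $g_U$ is $m$-Lipschitz for $\|\cdot\|_1$.

*Proof.* The left side of (7) equals
$$\sum_ia_i\mathbf 1[\langle w_i+u_i,h\rangle>0]\,\langle w_i+u_i',h\rangle .$$
Replacing each indicator by $\mathbf 1[\langle w_i,h\rangle>0]$ gives $g_0(h)+\bar g_{U'}(h)$. An indicator changes only if $|\langle w_i,h\rangle|\le2P^8\|h\|_2/\sqrt m$. This slab has probability at most $2P^8/(\xi\sqrt m)\le2P^{-12}$. By (c), at most $3P^{-12}m$ indicators change, and each changes the sum by at most $4P^8/m$. Together with (a), this proves (7).

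Since $\|h'\|_2\ge2^{-1/2}$, the angle between $h$ and $h'$ is $O(\|h-h'\|_1)$. A centered isotropic Gaussian vector gives them different indicators with probability equal to that angle divided by $\pi$. By (c), the indicators differ for a fraction $O(\|h-h'\|_1+P^{-20})$ of the neurons. Each such neuron contributes at most $2P^8/m$ to the difference in (8). Each other neuron contributes at most $2P^8\|h-h'\|_1/m$. This proves (8).

The last claims follow from $\sum_i|a_i|\,\|w_i+u_i\|_\infty\le\sqrt m+2P^8\le m$. ∎

**Lemma A.3 (Derivatives in a logit).** Let $U$ be admissible. Let $\theta$ be a term added to the logits of a group of nodes, such as $A_j$ or $b_z$. Write $\ell[\theta]$ for the loss of an example, and $\partial_\theta\ell$ for its backpropagated derivative.

(a) If the group has total attention $p$, then $|\partial_\theta\ell|\le2mp(1-p)\le m$.

(b) $\int_{\theta_0}^{\theta_1}\partial_\theta\ell\,d\theta=\ell[\theta_1]-\ell[\theta_0]$.

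(c) With probability $1-O(1/P)$, every coordinate of the batch gradient in $A$ (Stage 2) and in $b$ (Stage 4) is within $1/(RP^3)$ of its conditional mean.

*Proof.* The vector $\partial_\theta h$ is $p(1-p)$ times a difference of two points of $\Sigma$. The backpropagated gradient of $g_U$ in $h$ has entries bounded by $m$. This gives (a).

For a Lipschitz function $\phi$ of one variable, $(\max\{\phi,0\})'=\mathbf 1[\phi>0]\phi'$ almost everywhere. Apply this to each neuron and then to the hinge. It shows that $\partial_\theta\ell$ is almost everywhere the derivative of the Lipschitz function $\ell[\theta]$, which gives (b).

By (a) and Chebyshev's inequality, one coordinate violates (c) with probability at most $m^2R^2P^6/B\le1/(P^2Z)$. There are $M+Z+1$ coordinates. ∎

## B Proof of the Main Theorems

### Proof of Theorem 4.3

The vector $\hat c$ averages independent unit vectors with mean $c$, so $\mathbb E\|\hat c-c\|_2\le|\mathcal L_1|^{-1/2}$. Changing one draw changes this norm by at most $2/|\mathcal L_1|$. By McDiarmid's inequality and (3), $\|\hat c-c\|_2\le\gamma/100$ with probability at least $1-\beta/4$. This implies (4).

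Choose $C_0$ so that Lemmas 4.6–4.8 fail with total probability at most $\beta/2$, and so that their $O(1/P)$ errors are at most $\epsilon/8$. Lemma 4.7 and Assumption 4.1 give
$$\ell_{n,z}\in[0,3],\qquad f_{z_m}\le2\epsilon_0+\epsilon/8 .$$

Stages 1–3 do not use $\mathcal L_2$. Conditionally on these stages, $\hat f_z$ is therefore an average of i.i.d. variables with mean $f_z$. Consider the following statements:

- $\hat f_{z_m}\le2\epsilon_0+\epsilon/4$;
- $\hat f_z>2\epsilon_0+\epsilon/2$, for each $z\in\mathcal Z$ with $f_z>2\epsilon_0+3\epsilon/4$.

By (6), each fails with probability at most $\exp(-\Omega(|\mathcal L_2|\epsilon^2/(\epsilon_0+\epsilon)))$. For the second kind we use that $(\mu-t)^2/\mu$ increases in $\mu$ for $\mu>t$. By (3) and a union bound, all of them hold with probability at least $1-\beta/4$.

Lemma 4.8 now gives $\hat f_{\hat z}\le2\epsilon_0+3\epsilon/8$. Hence $f_{\hat z}\le2\epsilon_0+3\epsilon/4$, and
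$$f(\psi)\le f_{\hat z}+1/P\le2\epsilon_0+\epsilon.\qquad∎$$

### Proof of Theorem 4.4

Set
$$d=\lfloor\log_2(Z-1)\rfloor,\quad\epsilon_0'=\max\{\epsilon_0-\epsilon/4,0\},\quad p=2\epsilon_0'+8\epsilon,\quad\alpha=8\epsilon/p .$$
Then $2(\epsilon_0+\epsilon)\le p\le3/4$. Assign distinct distances $z(\sigma)\in\{1,\dots,Z-1\}$ to the vectors $\sigma\in\{\pm1\}^d$.

*The graph.* For each $(i,\tau)\in[d]\times\{\pm1\}$, form a component from a path $v_1,\dots,v_{2Z}$ and $k$ leaves attached to $v_1$. Call these leaves *probes*. For every $\sigma$, node $v_{z(\sigma)}$ has pattern $\mu_1$ if $\tau\sigma_i=1$, and $\mu_2$ otherwise. All other nodes of the component have pattern $\mu_3$. Path nodes are labeled $+1$.

Add a cycle of $\mu_1$ nodes labeled $+1$ and an equally long cycle of $\mu_2$ nodes labeled $-1$. Choose their length so that the probes form a fraction $p+o(1)$ of all nodes. Here $k\to\infty$ while the other parameters stay fixed.

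*The labels.* Draw $\sigma$ uniformly. Independently label each probe in component $(i,\tau)$ by $\tau\sigma_i$ with probability $(1+\alpha)/2$, and by $-\tau\sigma_i$ otherwise.

Every neighborhood at distance below $Z$ is nonempty. At distance $z(\sigma)$, a probe sees the vote $\tau\sigma_i$, and a cycle node sees its own label. The fraction of inconsistent nodes therefore tends to $p(1-\alpha)/2=\epsilon_0'<\epsilon_0$. Also $c\to\frac{1-p}2(e_1-e_2)$, because components with opposite $\tau$ cancel. So both assumptions hold with probability $1-o(1)$, with $\gamma=(1-p)/2\ge1/8$.

*The loss.* Clip the learner's scores to $[-1,1]$, which cannot increase the loss. Let $t_i$ be the average of $\tau$ times the score over the probes of the components $(i,\pm1)$, and let $X=\langle\sigma,t\rangle/d$. Given $\sigma$ and the learner's observations, the unobserved probe labels remain independent. Hence, with probability $1-o(1)$, the loss is at least $p(1-\alpha X)-o(1)$.

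*The information bound.* Compare two vectors $\sigma$ that differ only in coordinate $i$. Suppose first that every draw of a probe reveals a fresh label. The Hellinger affinity of one draw is then
$$1-\frac{p+o(1)}d\big(1-\sqrt{1-\alpha^2}\big)\ \ge\ 1-\frac{(p+o(1))\alpha^2}d .$$
The total variation distance between the two samples is thus at most
$$\sqrt{2|\mathcal L|(p+o(1))\alpha^2/d}\ \le\ \sqrt{64/300+o(1)}\ \le\ 1/2 .$$
The actual sample is obtained by reusing the first label of each repeated node, so the same bound applies to it.

It follows that $\mathbb E[\sigma_it_i]\le1/2$ for each $i$, so $\mathbb EX\le1/2$. Markov's inequality for $X+1\ge0$ gives $\Pr(X<3/4)\ge1/7$. With probability at least $1/7-o(1)$, the assumptions therefore hold and the loss is at least
$$p-6\epsilon-o(1)=2\epsilon_0'+2\epsilon-o(1)>2\epsilon_0+\epsilon .$$
Averaging over labelings gives the required instance for large $k$. ∎

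### Proof of Proposition 4.5

*The graph.* Arrange seven independent sets in a row, of sizes
$$k,\quad k,\quad k+1,\quad 5k,\quad k,\quad k+1,\quad k,$$
and join consecutive sets completely. The first three sets have pattern $\mu_1$ and the last three have pattern $\mu_2$. The middle nodes, again called probes, have pattern $\mu_3$. The *mirror* of this component exchanges $\mu_1$ and $\mu_2$. Take equally many copies of the component and of its mirror.

Label the $\mu_1$ nodes $+1$ and the $\mu_2$ nodes $-1$. Labeling I gives each probe its distance-1 vote. Labeling II gives it the opposite label, which is its distance-2 vote.

*Part 1.* Every discriminative node has a positive winning margin at distances 1 and 2. Within one component, these margins sum to $8k^2+6k$ at distance 1 and to $8k^2-2k$ at distance 2. The probes add $(5k,-5k)$ to the two sums under labeling I, and $(-5k,5k)$ under labeling II. At distances from 3 to $Z-1$, no node has a positive margin. So the unique maximizers are 1 and 2, respectively.

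By mirror symmetry, the labels are balanced and $c=\frac{3k+1}{11k+2}(e_1-e_2)$. The neighborhood sizes can be read off the construction.

*Part 2.* A gradient of (2) depends on an example only through the record $\big(y_n,x_n,(x_s,z(s,n))_{s\in\mathcal S}\big)$. Let $\pi$ exchange the probes of each component with those of a paired mirror, and fix all other nodes. Couple the center $n$ under labeling I with $\pi(n)$ under labeling II. The two centers have the same pattern and label.

For a discriminative center, the two records have the same law. For a probe, the numbers of nodes with a given pattern and distance agree except in four cells, where $k$ and $k+1$ are exchanged.

Reveal the sampled nodes one at a time, in random order. Given the same history, each of these four cells still contains at least $k/2$ nodes, and at least $N/2$ nodes remain in total. The conditional Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most $16/(kN)$. At most $kN/32$ nodes are sampled, so the total divergence is at most $1/2$. By Pinsker's inequality, the two laws of $\psi$ are within total variation distance $1/2$.

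The two labelings are opposite on probes, and $\ell(t)+\ell(-t)\ge2$. So for every $\psi$, the two test losses sum to at least $10k/(11k+2)\ge0.9$. The two probabilities of a loss of at least $0.45$ therefore sum to at least $1/2$. ∎

## C Proof of the Key Lemmas

### Proof of Lemma 4.6

In Stage 1, a node of pattern $j$ has $h=e_j$, and its hinge is active by Lemma A.1(a). The resulting displacement $U_1$ has entries $u_{ij}=a_i\hat c_j\mathbf 1[w_{ij}>0]$. By (7) and Lemma A.1(c),
$$G_j:=g_{U_1}(e_j)=\hat c_j/2+O(P^{-4}).$$
In particular, $|G_j|<1$.

Consider a Stage 2 example whose center has pattern $j$ and whose other node has pattern $l$. If $l=j$, the gradient in $A$ vanishes. Otherwise the loss depends on $A$ and $\omega_0$ only through $A_j-A_l+\omega_0$, so
$$\partial_{A_j}\ell=-\partial_{A_l}\ell=\partial_{\omega_0}\ell .$$
At $\omega_0=R$ and $\omega_0=-R$, the vector $h$ is within $2e^{-R}$ in $\|\cdot\|_1$ of $e_j$ and $e_l$, respectively. Lemma A.3(b) and the Lipschitz bound give
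$$-2R\,\mathbb E_{\omega_0}\partial_{A_j}\ell=y_n(G_j-G_l)+O(me^{-R}).$$

Now average over the examples in which $j$ is the pattern of the center, and over those in which it is the pattern of the other node:
$$-2R\,\mathbb E\,\partial_{A_j}\ell=\frac1M\sum_l(\hat c_j+\hat c_l)(G_j-G_l)+O(P^{-4})=\frac12\Big(\hat c_j^2-\frac{\|\hat c\|_2^2}M\Big)+O(P^{-4}).$$

Since $\|q\|_2=1$, a gradient step on $W_K$ is a gradient step of the same size on $A$. By Lemma A.3(c) and $\|\hat c\|_\infty\ge1/P$, there is a number $A_0$, independent of $j$, such that
$$A_j=A_0+\Big(31\,\frac{\hat c_j^2}{\|\hat c\|_\infty^2}+O(1/P)\Big)\log P .$$
By (4), the ratio $\hat c_j^2/\|\hat c\|_\infty^2$ lies in $[0.92,1]$ for $j\le2$ and in $[0,0.001]$ for $j\ge3$. The three inequalities follow. ∎

### Proof of Lemma 4.7

**Step 1: reduction to a segment.** Let $\mathcal Q=\mathcal R\cup\{1/r:r\in\mathcal R\}$, and define
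$$h(r)=\frac{re^{A_1}e_1+e^{A_2}e_2}{re^{A_1}+e^{A_2}} .$$
The *ratio* $\varrho\in\mathcal Q$ of a Stage 3 example is $e^{\omega_0}$ if $n\in\mathcal D_1$, is $e^{-\omega_0}$ if $n\in\mathcal D_2$, and is $1$ otherwise.

At least one discriminative node of $\mathcal S$ has no offset. By Lemma 4.6, the attention output $h$ of the example satisfies
$$\sum_{j\ge3}h_j\le(M+P^{13})P^{-28}\le2P^{-15},\qquad\|h-h(\varrho)\|_1\le4P^{-15}. \tag{9}$$
Define the convex function
$$J(U)=\mathbb E\,\ell\big(y_n\bar g_U(h(\varrho))\big),$$
where the expectation is over one Stage 3 example.

**Step 2: the optimal predictions.** Let $\pi_r^\pm=\Pr(\varrho=r,\ y_n=\pm1)$. Then
$$J(U)=\sum_{r\in\mathcal Q}J_r\big(\bar g_U(h(r))\big),\qquad J_r(t)=\pi_r^+\ell(t)+\pi_r^-\ell(-t).$$
The function $J_r$ has slope $-\pi_r^+$ on $(-\infty,-1)$, slope $\pi_r^--\pi_r^+$ on $(-1,1)$, and slope $\pi_r^-$ on $(1,\infty)$.

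A ratio $r>1$ arises from $n\in\mathcal D_1$ with $\chi=1$, or from $n\in\mathcal D_2$ with $\chi=-1$. Using (4), $|\mathcal R|\le2\delta^2$ and $P\ge C_0\delta/\gamma$, we get
$$\pi_r^+-\pi_r^-=\frac{3\hat c_1+\hat c_2}{4|\mathcal R|}\ge P^{-2},\qquad\pi_r^-\ge\frac{-\hat c_2}{4|\mathcal R|}\ge P^{-2}.$$
The symmetric bounds hold for $r<1$. For $r=1$, both $\pi_1^+$ and $\pi_1^-$ are at least $0.98\gamma/|\mathcal R|\ge P^{-2}$.

Set $t^\star(r)=\mathrm{sign}(r-1)$ for $r\neq1$, and let $t^\star(1)\in\{\pm1\}$ minimize $J_1$. For all real $t$,
$$J_r(t)-J_r(t^\star(r))\ \ge\ \begin{cases}P^{-2}\,|t-t^\star(r)|,&r\ne1,\\ P^{-2}\max\{|t|-1,0\},&r=1.\end{cases} \tag{10}$$

**Step 3: a comparator that makes these predictions exactly.** Put $(r_-,r_+)=(1,\,1+1/\delta)$ if $t^\star(1)=-1$. Otherwise put $(r_-,r_+)=((1+1/\delta)^{-1},\,1)$. Every $r\in\mathcal Q$ then has either $r\le r_-$ and $t^\star(r)=-1$, or $r\ge r_+$ and $t^\star(r)=1$.

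The angle between $h(r)$ and $e_2$ is $\arctan(re^{A_1-A_2})$. By Lemma 4.6, its derivative in $\log r$ is at least $P^{-3}/4$ for $r\in[1/2,2]$. Since $\log(1+1/\delta)\ge1/(2\delta)$, the angle between $h(r_-)$ and $h(r_+)$ is at least $P^{-3}/(8\delta)$. Let
$$I_\pm=\{i:\langle w_i,h(r_\pm)\rangle>0\ge\langle w_i,h(r_\mp)\rangle\}.$$
Each of the two wedges defining these sets has Gaussian measure at least $P^{-3}/(16\pi\delta)\ge2P^{-4}$. Lemma A.1(c) holds uniformly over wedges, so $|I_\pm|\ge mP^{-4}$.

Define
$$u_i^\star=\pm\frac{e_1+e_2}{a_i|I_\pm|}\quad\text{for }i\in I_\pm,\qquad u_i^\star=0\quad\text{otherwise}.$$
Then $U^\star$ is admissible and $\|U^\star\|_F^2\le4P^4$.

The function $\langle w_i,\cdot\rangle$ is affine along the segment. Among the ratios in $\mathcal Q$, a neuron of $I_+$ is therefore active exactly for $r\ge r_+$, and a neuron of $I_-$ exactly for $r\le r_-$. Since $\langle e_1+e_2,h(r)\rangle=1$, we obtain
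$$\bar g_{U^\star}(h(r))=t^\star(r)\qquad\text{for all }r\in\mathcal Q .$$

**Step 4: the regret bound.** Let $U_1,\dots,U_T$ be the iterates, let $\eta=P^{-4}$, and let $\Gamma_t$ be the gradient at step $t$. Write $y_t$ and $\varrho_t$ for the label and ratio of the example at that step. Convexity of the hinge, followed by (7), (8) and (9), gives
$$\langle\Gamma_t,U_t-U^\star\rangle\ge\ell\big(y_t\bar g_{U_t}(h(\varrho_t))\big)-\ell\big(y_t\bar g_{U^\star}(h(\varrho_t))\big)-O(P^{-4}).$$

We have $\|\Gamma_t\|_F\le1$ and $\|U_1\|_F\le1$. Expanding $\|U_t-\eta\Gamma_t-U^\star\|_F^2$ and summing over $t$ gives
$$\frac1T\sum_{t=1}^T\langle\Gamma_t,U_t-U^\star\rangle\le\frac{\|U_1-U^\star\|_F^2}{2\eta T}+\frac\eta2=O(P^{-4}).$$

Condition on Stages 1 and 2. Then $U^\star$ is fixed, and the example at step $t$ is independent of $U_t$. By Jensen's inequality, the average iterate $\bar U$ satisfies $\mathbb E[J(\bar U)-J(U^\star)]=O(P^{-4})$. This difference is nonnegative by (10). By Markov's inequality, it is at most $P^{-3}$ with probability $1-O(1/P)$. On that event, (10) gives
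$$|\bar g_{\bar U}(h(r))-\mathrm{sign}(r-1)|\le1/P\quad(r\in\mathcal Q\setminus\{1\}),\qquad|\bar g_{\bar U}(h(1))|\le1+1/P. \tag{11}$$

**Step 5: actual neighborhoods.** Fix $n$ and $z\in\mathcal Z$. Let $h$ be the attention output over $\mathcal N_z^n$, and let $k_j=|\mathcal D_j\cap\mathcal N_z^n|\le\delta$.

Suppose $k_1+k_2\ge1$. By Lemma 4.6, the patterns $j\ge3$ receive total attention at most $\delta P^{-28}$. Choose $r\in\mathcal Q$ as follows:

- $r=k_1/k_2$ if both counts are positive;
- $r=P^{13}$ if $k_2=0$;
- $r=P^{-13}$ if $k_1=0$.

Since $|A_1-A_2|\le3\log P$, in every case $\|h-h(r)\|_1=O(P^{-10})$. By (7) and (8), $g_{\bar U}(h)=\bar g_{\bar U}(h(r))+O(P^{-2})$. By (11), the output is within $2/P$ of $\mathrm{sign}(k_1-k_2)$ if $k_1\ne k_2$. It has absolute value at most $1+2/P$ if $k_1=k_2$.

Suppose instead that $k_1=k_2=0$. For $j\ge3$, the update rule and (9) give
$$\sum_i|a_i|\,|\bar u_{ij}|\le|\hat c_j|+\eta T\cdot2P^{-15}\le1/2 .$$
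The vector $h$ is supported on these coordinates, so $|\bar g_{\bar U}(h)|\le1/2$. By (7), $|g_{\bar U}(h)|\le1$.

Thus $\ell_{n,z}\le2+2/P$ always, and $\ell_{n,z}\le2/P$ when $\Delta_n(z)>0$. ∎

### Proof of Lemma 4.8

Say that $z\in\mathcal Z$ *leads* in a PE vector if its entry exceeds every other entry by at least $H$. Each $\mathcal N_z^n$ is nonempty. So if $z$ leads, Lemma 4.6 bounds the attention outside $\mathcal N_z^n$ by $NP^{32}e^{-H}=1/(2mP)$. By the Lipschitz bound,
$$z\text{ leads}\quad\Longrightarrow\quad|\ell(y_nF(x_n))-\ell_{n,z}|\le1/P\ \text{ for every }n. \tag{12}$$

**The expected gradient.** Fix $z\in\mathcal Z$. The step starts from $b=0$, and Lemma A.3(b) gives
$$R\,\mathbb E\,\partial_{b_z}\ell=\mathbb E\big[\ell|_{\omega_z=2R}-\ell|_{\omega_z=R}\big].$$
Consider the event that the other $K-1$ offsets are at distance at least $H$ from one another and from both $R$ and $2R$. It fails with probability $O(Z^2H/R)=O(1/(mP))$. Losses are at most $2m$, so its complement contributes $O(1/P)$.

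On this event, $z$ leads when $\omega_z=2R$. When $\omega_z=R$, the distance with the largest remaining offset leads. By symmetry, that distance is uniform on $\mathcal Z\setminus\{z\}$ and independent of $n$. By (12),
$$R\,\mathbb E\,\partial_{b_z}\ell=\hat f_z-\frac1{K-1}\sum_{z'\in\mathcal Z\setminus\{z\}}\hat f_{z'}+O(1/P).$$
With Lemma A.3(c) and the step size $PR^2$, this proves (5).

**The remaining entries.** In every Stage 4 example, a distance $z\notin\mathcal Z$ receives attention at most $NP^{32}e^{-R}$. By Lemma A.3(a), after the step $|b_z|\le R^2e^{H-R}\le1$. The softmax is invariant under a common shift, so the entries of each gradient sum to zero, and so do those of $b$. Hence $\max_{z\in\mathcal Z}b_z\ge-Z$.

**The output.** The final $\omega$ is independent of $b$. With probability $1-O(Z^2H/R)$, the numbers $b_z+\omega_z$, $z\in\mathcal Z$, are pairwise at least $H$ apart. Let $\hat z$ index the largest. Its value is at least $R-Z\ge H+1$, so $\hat z$ leads. By (12), $f(\psi)\le f_{\hat z}+1/P$.

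Finally, $b_{\hat z}+2R\ge b_z+R$ for all $z\in\mathcal Z$. Substituting (5) gives $\hat f_{\hat z}\le\hat f_z+O(1/P)$. ∎

## D Extension of the Analysis

**Other relative encodings.** The proof of Theorem 4.3 uses no property of shortest paths beyond $\mathcal N_0^n=\{n\}$. It holds unchanged for any map $z:\mathcal V^2\to\{0,\dots,Z\}$ with this property and one trainable bias per value. This includes the hierarchical distances of Luo et al. (2024), when their bias is stored as a table.

**Labeled subsets.** A uniformly random subset of $L$ nodes can simulate $L$ independent uniform draws. Order the subset at random. When $k$ distinct nodes have been used, repeat a uniformly chosen one of them with probability $k/N$, and otherwise take the next node of the subset. So (3) also suffices for sampling without replacement. Since losses are nonnegative, the average loss over the unlabeled nodes is at most $f(\psi)\,N/(N-L)$.
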